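\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\DOM}{\mathscr D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bff}{\mathbf f}
\newcommand{\bp}{\mathbf p}
\newcommand{\be}{\mathbf e}
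\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\allowdisplaybreaks

\title[Observability with small time-dependent potentials]{Observability for Schr\"odinger equations with small time-dependent potentials: the minimal time and the number of invisible solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under the geometric control condition, the free Schr\"odinger equation is exactly observable in every positive time. We show that arbitrarily small real time-dependent potentials can destroy this property. Suppose that the observation region lies in a finite union of disjoint compact convex subsets of a Euclidean domain or of a flat torus of dimension $d\ge2$. For every $k$ and every small $\tau$ we construct a real smooth potential of $C^k$-norm at most $e^{-c/\tau}$ for which at least $c\tau^{-d}$ linearly independent solutions vanish on the region during the time $\tau$. If the region also satisfies the geometric control condition, both orders are optimal, and the supremum of the minimal times of observability over potentials of size $\varepsilon$ is comparable to $1/\log(1/\varepsilon)$. The same law for the minimal time holds under geometric control from the boundary of spherical obstacles.
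\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

One of the first questions on an observed evolution equation is how long it has to be watched. The system
\begin{equation}\label{eq:abstract}
x'(t)+A(t)x(t)=0,\qquad x(0)=x_0,\qquad y(t)=Cx(t)
\end{equation}
is exactly observable in time $\tau$ if $\int_0^\tau\norm{y(t)}^2\dt\ge\kappa_\tau\norm{x_0}^2$ for some $\kappa_\tau>0$ and all $x_0$. The infimum of such $\tau$ is its \emph{minimal time}. For waves the minimal time is in general positive, since they travel at finite speed. The situation is different for the Schr\"odinger equation
\begin{equation}\label{eq:schro}
\left\{
\begin{array}{lcl}
z'(t,x)&=&i\Delta z(t,x)+iV(t,x)z(t,x)\qquad (t,x)\in[0,\tau]\times\Omega\\
z(0,\cdot)&=&z_0\in L^2(\Omega)\\
y(t)&=&z(t,\cdot)|_\omega
\end{array}\right.
\end{equation}
with a real potential $V$, posed on a bounded domain with Dirichlet conditions or on a torus. If the open set $\omega$ satisfies the geometric control condition (GCC) of Bardos, Lebeau and Rauch \cite{BLR} and $V$ is bounded and independent of time, the minimal time is zero. This goes back to Lebeau \cite{Lebeau}, see also \cite{BZ,Miller05,TW}.

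In order to treat time-dependent operators, Haak, Hoang and Ouhabaz \cite{HHO} introduced the averaged Hautus test
\[
\norm{x}^2\le m^2\norm{Cx}^2+\frac{M^2}{\tau}\int_0^\tau\norm{(i\xi+A(s))x}^2\ds\qquad(\xi\in\RR).
\]
They deduce from it that the Schr\"odinger equation remains observable when a small real time-dependent potential is added, provided that one waits long enough. They point out that their method does not reach arbitrarily small times. This raises the question whether the waiting time comes from the method or from the equation.

Under GCC the only possible obstruction is the space of \emph{invisible solutions}
\[
\cN_\tau(V)=\{z_0\in L^2(\Omega):\ z=0\text{ on }(0,\tau)\times\omega\}.
\]
It is trivial for all bounded $V$ when $\omega$ admits a pseudoconvex Carleman weight, for instance when $\omega$ is a neighbourhood of $\partial\Omega$, see \cite{LZ,BP}. It is trivial for all $\omega\neq\emptyset$ when $V$ is of Gevrey class $2$ in time, by a theorem of Filippas, Laurent and L\'eautaud \cite{FLL-Gevrey}. Counterexamples to unique continuation with complex potentials are classical \cite{Kumanogo,LZ,AB}. Recently, Filippas, Laurent and L\'eautaud \cite{FLL-GCC} constructed, in planar domains, a complex potential and a solution of \eqref{eq:schro} which vanishes at all times on a union of disjoint discs satisfying GCC. They also treat the wave equation, for which Liao, L\"u and Zhang \cite{LLZ} give an example with a real potential. As observed in \cite[Remark 1.9]{FLL-GCC}, the potential in such examples cannot be small, because observability in a fixed time is stable under perturbations. These results therefore leave the above question open.

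We show here that the waiting time is a feature of the equation, and we find its order of magnitude. Let $d\ge2$ and suppose that $\omega$ is contained in a compact set $K\subset\Omega$ with the tangent segment property of Definition~\ref{def:tangent}. Every finite union of disjoint compact convex sets has this property. Our main result, Theorem~\ref{thm:main}, gives for every $k$ and every small $\tau$ a real potential $V\in C_c^\infty(\RR\times\Omega)$ such that
\begin{equation}\label{eq:intro-main}
\norm{V}_{C^k}\le e^{-c/\tau}\qquad\text{and}\qquad\dim\cN_\tau(V)\ge c\,\tau^{-d}.
\end{equation}
If $\omega$ satisfies GCC as well, both bounds are optimal up to the value of $c$. In particular, the minimal time $\tau_*(V)$ of \eqref{eq:schro} then obeys
\begin{equation}\label{eq:law}
\frac{c}{\log(1/\varepsilon)}\;\le\;\sup_{\norm{V}_{C^k}\le\varepsilon}\tau_*(V)\;\le\;\frac{C}{\log(1/\varepsilon)}
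\end{equation}
for small $\varepsilon$, the supremum being taken over real smooth potentials (Theorem~\ref{thm:time}). By Weyl's law, $\tau^{-d}$ is the order of the number of states that move by a bounded distance in time $\tau$. An exponentially small potential can thus hide as many states as a finite speed of propagation would suggest. In Corollary~\ref{cor:boundary} we prove \eqref{eq:law} for the boundary observation considered in \cite{HHO}, in domains with spherical obstacles whose boundary satisfies GCC. In comparison with \cite{FLL-GCC}, our potentials are real and small, they exist in all dimensions $d\ge2$, and they hide many solutions at once. On the other hand, they do so only for a short time, and we prove no Gevrey regularity.

The counterexamples quoted above are obtained by writing down a function $z$ and then defining $V$ as a quotient by $z$. This is not suited to several solutions with a common potential, and we proceed differently. A potential $be^{i\phi}+\bar be^{-i\phi}$ acts as a grating. Where the solution is comparatively large, it emits or absorbs a weak and fast wave with phase $\phi$. Where the solution is much smaller, it converts a part of this wave into a slow source of our choice. We use such sources to cancel the solution near $K$, while the fast waves pass by $K$ without meeting it. These waves then serve as the large solution of the next step.

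Several ingredients have a history. Sequences of faster and faster waves tangent to the boundary of the support are the basis of \cite{Kumanogo,LZ,AB}. Cancelling an error by the mean of a product of oscillations, with a smoothing between the steps, is the idea of convex integration, see \cite{Nash,DS}. The separation of resonant and non-resonant harmonics is that of multiphase geometric optics \cite{CDS}. Data regularised by the heat flow were used by Miller \cite{Miller04} to bound the cost of fast controls from below.

\section{Preliminary results}\label{sec:prelim}

Let $d\ge2$ and let $\Omega$ be an open subset of $\RR^d$ or a flat torus. We denote by $\Delta$ the self-adjoint Laplacian on $L^2(\Omega)$, with Dirichlet conditions in the first case, and by $\DOM$ its domain. We put
\[
P_V=i\partial_t+\Delta+V,\qquad P=P_0 .
\]
Solutions are mild solutions, and $\norm{\cdot}$ is the norm of $L^2(\Omega)$. For real bounded $V$ the evolution family of \eqref{eq:schro} is unitary, so that $P_Vz=F$ implies
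\begin{equation}\label{eq:energy}
\norm{z(t)}\le\norm{z(0)}+\int_0^t\norm{F(s)}\ds .
\end{equation}
On a torus, a compact set $K\subset\Omega$ will always mean a compact subset of $\RR^d$ on which the projection to $\Omega$ is injective. We identify a neighbourhood of $K$ with its image.

\begin{definition}\label{def:tangent}
Let $K\subset\RR^d$ be compact and non-empty, and let $\delta(x)=\dist(x,K)$. We say that $K$ has the \emph{tangent segment property} if there is $r_0>0$ such that every $x$ with $0<\delta(x)<r_0$ lies on a segment along which $\delta\ge\delta(x)$ and at whose two end points $\delta\ge r_0$.
\end{definition}

For a finite union of disjoint compact convex sets, take $r_0$ smaller than half of their mutual distances, and follow a line through $x$ orthogonal to the vector joining $x$ to the nearest point of $K$. A compact smooth domain with at least one positive principal curvature at each boundary point is another example. Indeed, near the boundary Taylor's formula gives $\delta(x+s\theta)\ge\delta(x)+cs^2$ for $|s|\le s_0$ and a suitable direction $\theta$. Note that $r_0$ may always be decreased, and that the sets $\{\delta\le\rho\}$ with $\rho<r_0$ inherit the property.

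Until the end of Section~\ref{sec:iteration} we fix such a set $K\subset\Omega$. After decreasing $r_0$ and a parabolic dilation we may assume that
\[
r_0=10,\qquad \Omega_0:=\{\delta\le10\}\subset\Omega .
\]
We choose $D$ with $\Omega_0\subset B(0,D/2)$. For $0<\tau\le1/400$ we set
\[
I=[2\tau,3\tau],\quad Q=[0,5\tau]\times\Omega_0,\quad
\varrho(t,x)=\max\bigl(\delta(x),\tau^{-1}\dist(t,I)\bigr),\quad Z(r)=\{\varrho\le r\}.
\]
Thus $Z(0)=I\times K$ and $Z(1)\subset[\tau,4\tau]\times\Omega_0$. We fix real functions $\vartheta_0\in C_c^\infty(\{\delta<10\})$, equal to one on $\{\delta\le9\}$, and $\vartheta_1\in C_c^\infty(0,5)$, equal to one on $[1,4]$. Let $\vartheta(t,x)=\vartheta_1(t/\tau)\vartheta_0(x)$, and let $\cV$ be the space of real smooth functions supported in $\supp\vartheta$.

The estimates involve a large parameter $\mu$, which is always subject to
\begin{equation}\label{eq:standing}
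\tau^{-1}\le(\log\mu)^2\le\mu .
\end{equation}
We write $a\lesssim b$ for $a\le C(\log\mu)^Cb$, and
\[
f=O_\nu(\epsilon)\quad\text{if}\quad|\partial^\gamma f|\lesssim\epsilon\,\nu^{|\gamma|}\quad\text{for every derivative }\partial^\gamma\text{ in }(t,x).
\]
Here $C$ may depend on $\Omega$, $K$, the order of the derivative and the integers called $M$ and $L$ below. It is independent of $\mu$, $\tau$ and all other parameters. With this convention, cut-offs at the scale $\tau/\log\mu$ are $O_1(1)$, and sums of $\lesssim1$ terms cost nothing.

\begin{lemma}\label{lem:reg}
Let $V\in\cV$, let $F$ be smooth on $[0,5\tau]\times\Omega$ and supported in $Q$, and let $P_Vz=F$ with $z(0)\in C_c^\infty(\Omega)$. Then $z\in C^\infty([0,5\tau];\DOM)$. If $\nu\ge1$, $V=O_\nu(1)$, $F=O_\nu(\epsilon)$ and $\norm{\partial_t^jz(0)}\lesssim\epsilon\nu^j$ for all $j$, then $z=O_\nu(\epsilon\nu^d)$ on $Q$.
\end{lemma}

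\begin{proof}
By \cite[Theorem 6.1.5]{Pazy} and its proof, $z$ is a classical solution and $\partial_tz$ is the mild solution of the differentiated equation. Its initial value is again in $C_c^\infty(\Omega)$, so the argument can be repeated. We have
\[
P_V\partial_t^jz=\partial_t^jF-\sum_{l<j}\binom jl(\partial_t^{j-l}V)\,\partial_t^lz ,
\]
and \eqref{eq:energy} gives $\norm{\partial_t^jz(t)}\lesssim\epsilon\nu^j$ by induction. Now apply interior elliptic estimates to the time derivatives of $\Delta z=F-Vz-i\partial_tz$. By induction on $l$ we get $\norm{\partial_t^jz(t)}_{H^l(\Omega')}\lesssim\epsilon\nu^{j+l}$ for every fixed $\Omega'\Subset\Omega$. The embedding $H^{l+d}\subset C^l$ concludes the proof.
\end{proof}

The next lemma replaces a potential by one whose derivatives are bounded with universal constants. It will prevent the constants from growing along the iteration.

\begin{lemma}\label{lem:smooth}
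There are constants $\Gamma_\gamma$, depending only on $\vartheta_0$ and $\vartheta_1$, with the following property. Let $\lambda=\mu^{1/3}$ and $\epsilon\ge\mu^{-L}$. Let $V,W\in\cV$ with $V=O_\mu(1)$, $W=O_{\lambda^2}(1)$ and $\vartheta W=W$. Let $\tilde z\in C^\infty([0,5\tau];\DOM)$ be $O_\mu(\mu^d)$ on $Q$, and suppose that $P_{V+W}\tilde z$ is supported in $Q$, vanishes near $t=0$ and is $O_\mu(\epsilon)$. Then there is $W^\flat\in\cV$, depending only on $W$ and $\mu$, such that
\[
|\partial^\gamma W^\flat|\le\Gamma_\gamma\,\mu^{|\gamma|}\norm{W}_\infty\qquad\text{for all }\gamma,
\]
and such that the solution of $P_{V+W^\flat}z=0$, $z(0)=\tilde z(0)$, satisfies $|z-\tilde z|\lesssim\epsilon\mu^d$ on $Q$.
\end{lemma}

\begin{proof}
Fix a real Schwartz function $\rho$ on $\RR^{1+d}$ with integral one and all other moments zero. Put $\rho_\mu=\mu^{1+d}\rho(\mu\,\cdot)$ and $W^\flat=\vartheta\,(\rho_\mu*W)$. The first estimate follows from Leibniz' rule and $\tau^{-1}\le\mu$. By Taylor's formula, $W^\flat-W=\vartheta\,(\rho_\mu*W-W)=O_\mu(\lambda^{-l})$ for every fixed $l$. Hence $P_{V+W^\flat}\tilde z=O_\mu(\epsilon)$, and Lemma~\ref{lem:reg} applies to $z-\tilde z$, which vanishes near $t=0$.
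\end{proof}

We now describe the tubes in which the fast waves will travel. Let $0<50r\le R\le5$ and
\[
\sigma=r/4,\qquad\Sigma=\{2r\le\varrho\le8r\}.
\]
The \emph{cell} of a point $X=(t_X,x_X)$ is the set $\{|t-t_X|\le\sigma\tau/2,\ |x-x_X|\le\sigma/2\}$. We choose a set $\cX\subset\Sigma$ of at most $Cr^{-d-1}$ points whose cells, shrunk by one half, cover $\Sigma$. For $X\in\cX$ there are a unit vector $\theta_X$ and numbers $s^-<0<s^+$ such that
\[
\delta(x_X)\le\delta(x_X+s\theta_X)\le R\quad\text{for }s^-\le s\le s^+,\qquad\delta(x_X+s^\pm\theta_X)=R .
\]
This is the tangent segment property if $x_X\notin K$, and any direction will do if $x_X\in K$. A unit vector $\theta$ is \emph{allowed at $X$} if $|\theta-\theta_X|\le\sigma/D$. For such $\theta$ we write $x=x_X+y+s\theta$ with $y\perp\theta$, and we define a \emph{tube} and its two \emph{ends} by
\[
\cT=\{|t-t_X|\le\sigma\tau,\ |y|\le\sigma,\ s^--\sigma\le s\le s^++\sigma\},\qquad
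\cE^\pm=\cT\cap\{|s-s^\pm|\le\sigma\}.
\]
With a fixed even $\psi\in C_c^\infty(-1,1)$ such that $0\le\psi\le1$ and $\psi=1$ on $[-\frac12,\frac12]$, we put
\[
\chi(t,y)=\psi\Bigl(\frac{t-t_X}{\sigma\tau}\Bigr)\psi\Bigl(\frac{|y|}\sigma\Bigr),\qquad
\psi^\pm(s)=\psi\Bigl(\frac{s-s^\pm}\sigma\Bigr).
\]
Finally, $\partial_s^{-1}$ denotes integration in $s$ from $-\infty$. When the tubes carry an index $j$, so do these objects, and $(y,s)$ are the coordinates of the tube under consideration.

\begin{lemma}\label{lem:tubes}
On $\cT$ we have $\varrho>r$, $\delta<R+r$ and $\dist(t,I)<9r\tau$. On $\cE^\pm$ we have $|\delta-R|<r$. The cell of $X$ lies in $\cT$ between the two ends, and $\chi=1$ on it. Every segment in $\{t\}\times\RR^d$ of half-length $r/160$ whose centre belongs to $\Sigma$ is contained in a cell.
\end{lemma}

\begin{proof}
Since $|s^\pm|\le D$, the spatial component of a point of $\cT$ is within $3\sigma<r$ of the segment $x_X+[s^-,s^+]\theta_X$. For a point of $\cE^\pm$ it is within $3\sigma$ of $x_X+s^\pm\theta_X$. Together with $2r\le\varrho(X)\le8r$ this gives the first two assertions. The others follow from $|s^\pm|\ge R-8r$ and $r/160\le\sigma/4$.
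\end{proof}

It remains to choose the phases. Let
\[
\Xi(\mu)=\{\kappa\in\ZZ^d:\ |\kappa|\le(\log\mu)^2,\ \text{the first entry of $\kappa$ is odd and the others are even}\}.
\]
The scalar product of two such vectors is odd, and hence never zero. Given $\xi_1,\dots,\xi_J\in\RR^d$ and $m\in\ZZ^J$, we write $|m|=\sum|m_j|$ and
\[
\phi_j=\xi_j\cdot x-|\xi_j|^2t,\qquad\xi(m)=\sum_jm_j\xi_j,\qquad p(m)=\sum_jm_j|\xi_j|^2-|\xi(m)|^2 .
\]
Then
\begin{equation}\label{eq:conj}
P_V(fe^{im\cdot\phi})=e^{im\cdot\phi}\bigl(p(m)+2i\xi(m)\cdot\nabla+P_V\bigr)f .
\end{equation}
We call $m$ \emph{resonant} if it is $0$ or one of the unit vectors $e_j$ of $\ZZ^J$. In these cases $p(m)=0$.

\begin{lemma}\label{lem:phases}
Let $\kappa_1,\dots,\kappa_J\in\Xi(\mu)$ with $J\lesssim1$, repetitions being permitted, and let $\lambda\ge1$. There are integers $1\le n_j\lesssim1$ such that the vectors $\xi_j=\lambda n_j\kappa_j$ have the following properties.
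\begin{enumerate}
\item[a)] $|p(m)|\ge\lambda^2$ for all non-resonant $m$ with $|m|\le L+1$.
\item[b)] Consider a segment in $\{t\}\times\RR^d$ of length at most one which is parallel to a vector of $\Xi(\mu)$, and functions $f_j$ on it with $|f_j|+|f_j'|\lesssim H$. Then the integrals over this segment satisfy
\[
\Bigl|\int\Bigl|\sum_jf_je^{i\phi_j}\Bigr|^2\ds-\sum_j\int|f_j|^2\ds\Bigr|\lesssim H^2/\lambda .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The expression $\lambda^{-2}p(m)$ is a polynomial in $n_1,\dots,n_J$ with integer coefficients. The coefficient of $n_j^2$ is $(m_j-m_j^2)|\kappa_j|^2$, and that of $n_jn_l$, $j\ne l$, is $-2m_jm_l\,\kappa_j\cdot\kappa_l$. So the polynomial is non-zero if $m$ is non-resonant. The polynomials $(n_j\kappa_j-n_l\kappa_l)\cdot\kappa$ with $j\ne l$ and $\kappa\in\Xi(\mu)$ are non-zero as well. The product of all these polynomials, with $|m|\le L+1$, has degree
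\[
n_*\le2(2J+1)^{L+1}+J^2\,\#\Xi(\mu)\lesssim1 .
\]
It is therefore non-zero at some point of $\{1,\dots,n_*+1\}^J$, and there every factor has modulus at least one. This gives a). Moreover, the derivative of $\phi_j-\phi_l$ along the segment has modulus at least $\lambda(\log\mu)^{-2}$, and b) follows by one integration by parts.
\end{proof}

\section{Invisible solutions: the first shield}\label{sec:first}

This section and the next one are devoted to the following theorem. It does not require GCC.

\begin{theorem}\label{thm:main}
Let $\Omega$ be an open subset of $\RR^d$ or a flat torus, $d\ge2$. Let $K\subset\Omega$ be a compact set with the tangent segment property, and let $k\ge0$ be an integer. There are $c,\tau_0>0$ and a neighbourhood $\mathcal O$ of $K$ such that, for every $0<\tau\le\tau_0$, there exists a real potential $V\in C_c^\infty(\RR\times\Omega)$ with
\[
\norm{V}_{C^k}\le e^{-c/\tau}
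\]
for which $P_Vz=0$ has at least $c\tau^{-d}$ linearly independent solutions $z\in C^\infty([0,\tau];\DOM)$ that vanish on $[0,\tau]\times\mathcal O$.
\end{theorem}

We treat all the solutions together, as one function with values in $\CC^N$. Let $n$ be an integer with $1\le n\le1/(400\tau)$, let $N=\binom{n+d}{d}$, and let $\bp(x)\in\CC^N$ be the vector of all monomials in $x/D$ of degree at most $n$. Note that $n,N\lesssim1$. With $S=\{2\le\delta\le8\}$ we define, on $\RR^d$,
\[
\mathsf k(t,x)=(4\pi(\tau+it))^{-d/2}e^{-|x|^2/(4(\tau+it))},\qquad
\mathbf g(t)=\mathsf k(t)*(1_S\bp),\qquad\bff(t)=\mathsf k(t)*\bp=e^{(\tau+it)\Delta}\bp .
\]
Both $\mathbf g$ and $\bff$ are annihilated by $P$, and the components of $\bff(t)$ are polynomials of degree at most $n$. For $V\in\cV$ we denote by $\bu_V$ the solution in $\Omega$ of
\[
P_V\bu_V=0,\qquad\bu_V(0)=\vartheta_0\,\mathbf g(0).
\]
This initial value will not change during the construction.

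For $0\le t\le5\tau$ we have $|\partial^\gamma\mathsf k|\le C_\gamma\tau^{-d/2-|\gamma|}e^{-|x|^2/(200\tau)}$. Hence $\mathbf g=O_1(1)$, and Lemma~\ref{lem:reg} shows that
\begin{equation}\label{eq:crude}
\bu_V=O_\mu(\mu^d)\ \text{ on }Q\qquad\text{whenever }V=O_\mu(1).
\end{equation}
If $x\in\Omega_0$ and $|x-x'|\ge1$, each component of $\bp(x')$ is bounded by $(1+|x-x'|)^n\le e^{|x-x'|^2/(400\tau)}$. The part of the two convolutions coming from $|x-x'|\ge1$ is therefore $O_1(e^{-1/(800\tau)})$ on $Q$. In particular $P(\vartheta_0\mathbf g)=[\Delta,\vartheta_0]\mathbf g$ is of this size, and so is $\bu_0-\vartheta_0\mathbf g$ by Lemma~\ref{lem:reg}. We conclude that the free solution satisfies, for $0\le t\le5\tau$,
\begin{equation}\label{eq:free}
\bu_0=O_1\bigl(e^{-1/(800\tau)}\bigr)\ \text{ on }\{\delta\le1\},\qquad
\bu_0-\bff=O_1\bigl(e^{-1/(800\tau)}\bigr)\ \text{ on }\{3\le\delta\le7\}.
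\end{equation}

The next definition describes a solution which is very small near $I\times K$ and is surrounded by a layer where it is much larger, with components that are independent along short segments.

\begin{definition}\label{def:shield}
Let $M$ be a positive integer and $1/\log\mu\le r\le1/10$. A potential $V\in\cV$ is a \emph{$(\mu,M,r)$-shield} if there is a number $a\in[\mu^{-2M},1]$ such that
\begin{enumerate}
\item[a)] $|\bu_V|\le a\mu^{-M}$ on $Z(r)$;
\item[b)] $|\bu_V|\le a\mu$ on $Z(6r)$;
\item[c)] whenever $3r\le\varrho(t,x)\le5r$, $\kappa\in\Xi(\mu)$ and $w\in\CC^N$ is a unit vector,
\[
\int_{|s|\le r/160}\bigl|\bigl\langle\bu_V(t,x+s\kappa/|\kappa|),w\bigr\rangle\bigr|^2\ds\ge a^2 .
\]
\end{enumerate}
\end{definition}

The restrictions of the components of $\bff$ to a line span a space of dimension only $n+1$. To obtain c) we therefore send the values of $\bff$ along many lines, each with its own frequency. From now on $q=36(d+2)$.

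\begin{proposition}\label{prop:first}
For every integer $M\ge4q$ there are $c_1,\tau_1>0$ with the following property. If $\tau\le\tau_1$, $n=\lfloor c_1/\tau\rfloor$ and $\mu=e^{1/(2400M\tau)}$, then there is a $(\mu,M,\frac1{10})$-shield $V$ with $|\partial^\gamma V|\le\Gamma_\gamma\mu^{|\gamma|-M}$ for all $\gamma$.
\end{proposition}

\begin{proof}
For small $\tau$, condition \eqref{eq:standing} holds. We put
\[
r=\tfrac1{10},\qquad R=5,\qquad\lambda=\mu^{1/3},\qquad\alpha=\mu^{-3M/2},\qquad L=5M,
\]
so that the errors in \eqref{eq:free} are $O_1(\alpha^2)$. In the expressions $C^{\pm n}$ below, $C$ depends only on $d$ and $D$.

\emph{Step 1. Polynomials.} Let $|f|_1$ be the sum of the moduli of the coefficients of a polynomial $f$ in the variable $x/D$. If $f$ has degree at most $n$, then $|\Delta f|_1\le n^2|f|_1$. The operators $e^{\pm(\tau+it)\Delta}$ thus have norm at most $e^{6\tau n^2}\le e^n$ on these polynomials. Consequently
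\begin{equation}\label{eq:f}
\bff=O_1(e^n)\ \text{ on }Q,\qquad|\langle\bff(t),w\rangle|_1\ge e^{-n}\quad\text{if }|w|=1 .
\end{equation}
Next, consider a grid $x_*+h\{0,\dots,n\}^d$ in a fixed ball, with $nh$ bounded from below. In Lagrange's interpolation formula the denominators are $h^nl!(n-l)!\ge(nh/2e)^n$ in each variable. Therefore
\begin{equation}\label{eq:lagrange}
|f|_1\le C^n\max_{\text{grid}}|f|\qquad\text{if }\deg f\le n .
\end{equation}
We use this also in one variable and for the degree $2n$, and average over translates of the grid. It follows that the Gram matrix of $1,s,\dots,s^{2n}$ in $L^2(\psi^\pm(s)\ds)$ is bounded from below by $C^{-n}$. Passing to the dual basis, we find for each $X\in\cX$ and $0\le l\le n$ real functions $g_l^\pm(s)$, products of $\psi^\pm$ with polynomials, such that
\begin{equation}\label{eq:moments}
g_l^\pm=O_1(C^n),\qquad\int g_l^\pm(s)s^{l'}\ds=\begin{cases}1&l'=l\\0&l'\ne l,\ 0\le l'\le2n.\end{cases}
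\end{equation}

\emph{Step 2. The amplitudes.} Let $B=6\sqrt d\,D/\sigma$. For $X\in\cX$ choose $\kappa_X\in\ZZ^d$ with the parities required in $\Xi(\mu)$ and $|\kappa_X-Bn\theta_X|\le\sqrt d$. Every $\kappa\in\kappa_X+2\{0,\dots,n\}^d$ has a direction allowed at $X$, and it belongs to $\Xi(\mu)$ if $\tau$ is small. We use the indices $j=(X,\kappa,l)$ with $0\le l\le n$, the tubes $\cT_j$ at $X$ in the direction $\kappa/|\kappa|$, and the frequencies $\xi_j$ parallel to $\kappa$ given by Lemma~\ref{lem:phases}. Put
\[
\mathbf h_j=\chi_j\,(g_l^--g_l^+)\,\bff,\qquad\mathbf a_j=\partial_s^{-1}\mathbf h_j .
\]
By \eqref{eq:moments}, the moments of $\mathbf h_j$ with respect to $s$ vanish up to the order $n$. Hence $\partial_s^{-\ell-1}\mathbf h_j$ is supported in $\cT_j$ for $0\le\ell\le n$.

At a point $(t,x)$ of the cell of $X$, the value of $\mathbf a_j$ is the coefficient of $s^l$ in $\bff(t,x_X+y+s\kappa/|\kappa|)$. This is the restriction of $\bff(t)$ to the line through $x$ in the direction $\kappa$. The point $x+\kappa/(Bn)$ lies on this line and has $|s|\le3$. Thus
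\[
|\langle\bff(t,x+\kappa/(Bn)),w\rangle|\le C^n\max_l|\langle\mathbf a_{(X,\kappa,l)}(t,x),w\rangle| .
\]
As $\kappa$ varies, these points form a grid of step $2/(Bn)$. By \eqref{eq:f}, \eqref{eq:lagrange} and \eqref{eq:moments} there is $C_1\ge e$, depending only on $d$ and $D$, such that $H=C_1^n$ satisfies
\begin{equation}\label{eq:H}
g_l^\pm,\ \mathbf h_j,\ \mathbf a_j=O_1(H),\qquad\sum_j|\langle\mathbf a_j,w\rangle|^2\ge H^{-2}\ \text{ on every cell if }|w|=1 .
\end{equation}
We choose $c_1\le1/400$ so small that $H\le\lambda^{1/5}$, and then $\tau$ so small that $n\ge L$.

\emph{Step 3. The approximate solution.} Let $D_j=P-2i\xi_j\cdot\nabla$ and
\begin{gather*}
b_j=2i|\xi_j|\alpha\,\chi_j\,(g_l^+-g_l^-),\qquad W=\sum_j\bigl(b_je^{i\phi_j}+\bar b_je^{-i\phi_j}\bigr),\\
\bv_j^+=\alpha\sum_{\ell=0}^L(-2i|\xi_j|)^{-\ell}P^\ell\partial_s^{-\ell-1}\mathbf h_j,\qquad
\bv_j^-=\sum_{\ell=0}^L(2|\xi_j|^2)^{-\ell-1}D_j^\ell(\bar b_j\bff).
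\end{gather*}
The potential $W$ is real, supported in the ends of the tubes, and $O_{\lambda^2}(\alpha\lambda H)$. The functions $\bv_j^\pm$ are supported in $\cT_j$, and both $\bv_j^+-\alpha\mathbf a_j$ and $\bv_j^-$ are $O_1(\alpha H/\lambda)$. The sums telescope in
\[
(2i|\xi_j|\partial_s+P)\bv_j^++b_j\bff\qquad\text{and}\qquad(-2|\xi_j|^2+D_j)\bv_j^-+\bar b_j\bff,
\]
so that these two expressions are $O_1(\alpha H\lambda^{-L})$. Let $\bv=\sum_j(\bv_j^+e^{i\phi_j}+\bv_j^-e^{-i\phi_j})$. The ends lie in $\{3\le\delta\le7\}$ and $\lambda^{-L}\le\alpha$. By \eqref{eq:conj} and \eqref{eq:free} we obtain
\[
P_W(\bu_0+\bv)=(P\bv+W\bff)+W(\bu_0-\bff)+W\bv=O_\mu(\alpha^2\mu).
\]
We take $V=W^\flat$ from Lemma~\ref{lem:smooth}. It has the announced bounds because $\norm{W}_\infty\le\mu^{-M}$ for small $\tau$, and
\[
|\bu_V-\bu_0-\bv|\lesssim\alpha^2\mu^{d+1}\quad\text{on }Q .
\]

\emph{Step 4. Conclusion.} We check Definition~\ref{def:shield} with $a=\alpha/\lambda$. The tubes do not meet $Z(r)$, so $|\bu_V|\lesssim\alpha^2\mu^{d+1}$ there. This gives a), since $M/2>d+2$. On $Z(6r)$ we have
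\[
\Bigl|\bu_V-\alpha\sum_j\mathbf a_je^{i\phi_j}\Bigr|\lesssim\alpha H/\lambda,
\]
which gives b). A segment as in c) lies in $Z(6r)$ and in a cell. By \eqref{eq:H} and Lemma~\ref{lem:phases}, the integral in c) is at least
\[
\alpha^2\Bigl(\frac r{80}H^{-2}-C(\log\mu)^CH^2\lambda^{-1}\Bigr).
\]
As $H\le\lambda^{1/5}$, this exceeds $a^2$ for small $\tau$.
\end{proof}

\section{Invisible solutions: the iteration}\label{sec:iteration}

We show next that every shield can be improved. The new layer is closer to $I\times K$, its frequency is a fixed power of the old one, and the change of the potential is small.

\begin{proposition}\label{prop:step}
For every integer $M\ge4q$ there is a number $\mu_*(M)$, independent of $\tau$, $n$ and $r$, with the following property. Let $\mu\ge\mu_*(M)$ satisfy \eqref{eq:standing}, and let $V$ be a $(\mu,M,r)$-shield with $|\partial^\gamma V|\le\Gamma_\gamma\mu^{|\gamma|}$ for all $\gamma$. Put $\mu'=\mu^q$ and $r'=r/20$. Then there is a potential $V'$ which is both a $(\mu',M,r')$-shield and a $(\mu',M+1,r')$-shield, and
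\begin{equation}\label{eq:increment}
|\partial^\gamma(V'-V)|\le\Gamma_\gamma\,(\mu')^{|\gamma|}\mu^{-M/8}\qquad\text{for all }\gamma .
\end{equation}
\end{proposition}

\begin{proof}
Let $a$ be as in Definition~\ref{def:shield}, and put
\[
\bv=a^{-1}\bu_V,\qquad\nu=\mu^4,\qquad\Lambda=\nu^{d+2},\qquad\lambda=\Lambda^3,\qquad\beta=\mu^{-M/4},\qquad L=q(2M+d+2).
\]
Then $\mu'=\lambda^3$ and $\beta\le\lambda^{-3}$. In this proof $O(\cdot)$ stands for $O_\nu(\cdot)$. Since $\log\mu'=q\log\mu$, the symbol $\lesssim$ has the same meaning for $\mu$ and $\mu'$.

\emph{Step 1. Bounds for $\bv$.} On a ball of radius $h$ in $\RR^{1+d}$, Taylor's formula gives
\[
h^{|\gamma|}\sup|\partial^\gamma\bv|\le C_l\bigl(\sup|\bv|+h^l\sup|\nabla_{t,x}^l\bv|\bigr)\qquad(|\gamma|<l).
\]
We take $h=\mu^{-2}$. By \eqref{eq:crude} the last term is $\lesssim\mu^{2M+d-l}$, and we choose $l\ge3M+d$. Since $h\le r\tau/2$, conditions a) and b) of Definition~\ref{def:shield} yield
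\begin{equation}\label{eq:v}
\bv=O_{\mu^2}(\beta^4)\ \text{ on }Z(r/2),\qquad\bv=O_{\mu^2}(\mu)\ \text{ on }Z(5r).
\end{equation}

\emph{Step 2. Emission and absorption.} We use the tubes of Section~\ref{sec:prelim} with $r'$ in place of $r$ and $R=4r$. In particular $\Sigma=\{2r'\le\varrho\le8r'\}\subset Z(r/2)$. The directions of $\Xi(\mu)$ are $C(\log\mu)^{-2}$-dense in the sphere and $r\ge1/\log\mu$. For each $X\in\cX$ we can therefore choose one of them which is allowed at $X$. Our indices are $j=(X,l)$ with $1\le l\le N$, and $\cT_j$ is the tube at $X$ in the chosen direction. Let $\be_1,\dots,\be_N$ be the standard basis of $\CC^N$. We take the frequencies $\xi_j$ from Lemma~\ref{lem:phases}, applied with $\mu'$ in place of $\mu$.

By Lemma~\ref{lem:tubes}, the tubes lie in $Z(5r)\setminus Z(r')$, and the union $\cE$ of their ends lies in $\{3r\le\varrho\le5r\}$. Moreover $\psi_j^\pm=1$ for $|s-s^\pm|\le r/160$. Condition c) thus shows that the Hermitian matrices
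\[
G_j^\pm(t,y)=\int\psi_j^\pm\,\bv\bv^*\ds
\]
are bounded from below by the identity on the cross-section of $\cT_j$. They are $O_{\mu^2}(\mu^2)$ by \eqref{eq:v}, and so their inverses are $O_{\mu^4}(1)=O(1)$. For a smooth $\CC^N$-valued function $\mathbf h(t,y)$ supported in the cross-section we define the scalar function
\[
B_j^\pm\mathbf h=\psi_j^\pm\,\bv^*(G_j^\pm)^{-1}\mathbf h .
\]
It is supported in $\cE_j^\pm$, and
\begin{equation}\label{eq:B}
\int(B_j^\pm\mathbf h)\,\bv\ds=\mathbf h,\qquad B_j^\pm\mathbf h=O(\mu\epsilon)\ \text{ if }\mathbf h=O(\epsilon).
\end{equation}

We also fix cut-off functions $\zeta$ and $\pi_X$, $X\in\cX$, which are $O_1(1)$. The function $\zeta$ equals one on $Z(6r')$ and is supported in $Z(8r')$. The function $\pi_X$ is supported in the cell of $X$, and $\sum\pi_X=1$ on $\Sigma$.

\emph{Step 3. The ansatz.} We look for scalar functions $b_j$ and finitely many $\CC^N$-valued functions $u_m$, $m\in\ZZ^J$, and set
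\[
W=\sum_j\bigl(b_je^{i\phi_j}+\bar b_je^{-i\phi_j}\bigr),\qquad\tilde\bv=\sum_mu_me^{im\cdot\phi}.
\]
By \eqref{eq:conj}, $P_{V+W}\tilde\bv=\sum_mE_me^{im\cdot\phi}$ with
\begin{equation}\label{eq:E}
E_m=\bigl(p(m)+2i\xi(m)\cdot\nabla+P_V\bigr)u_m+\sum_j\bigl(b_ju_{m-e_j}+\bar b_ju_{m+e_j}\bigr).
\end{equation}
All these functions will be smooth, with the following supports.
\begin{enumerate}
\item[(i)] $b_j$ is supported in $\cE_j^-\cup\cE_j^+\cup(\cT_j\cap\Sigma)$.
\item[(ii)] $u_m$ is supported in $\cT_j$ for every $j$ with $m_j\ne0$.
\item[(iii)] $u_0\in C^\infty([0,5\tau];\DOM^N)$ vanishes on $Z(6r')$ and equals $\bv$ for $t\le\tau$, and $P_Vu_0$ is supported in $\Sigma\cup\cE$.
\end{enumerate}
It then follows from \eqref{eq:E} that $E_m$ is supported in $\cT_j$ whenever $m_j\ne0$, and that $E_0$ is supported in $\Sigma\cup\cE$.

Our starting point is, for $j=(X,l)$,
\[
u_0^\circ=(1-\zeta)\bv,\qquad
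b_j^\circ=2i|\xi_j|\beta^2(B_j^+-B_j^-)(\chi_j\be_l),\qquad
u_{e_j}^\circ=-\frac{1}{2i|\xi_j|}\partial_s^{-1}(b_j^\circ\bv),
\]
and $u_m^\circ=0$ for non-resonant $m$. By \eqref{eq:B}, conditions (i)--(iii) hold, $b_j^\circ=O(\lambda\mu\beta^2)$, $u_{e_j}^\circ=O(\mu^2\beta^2)$, and
\begin{equation}\label{eq:carrier}
u_{e_j}^\circ=\beta^2\chi_j\be_l\qquad\text{in $\cT_j$ between its two ends.}
\end{equation}
We shall propagate the bounds
\begin{equation}\label{eq:sizes}
u_0-u_0^\circ=O(\Lambda^2\beta^3),\qquad u_m-u_m^\circ=O(\beta^2/\Lambda)\ \ (m\ne0),\qquad b_j=O(\Lambda^2\beta)
\end{equation}
on $Q$, while decreasing the number $\eta$ in
\begin{equation}\label{eq:errors}
E_0=O(\beta\eta),\qquad E_{e_j}=O(\eta),\qquad E_m=O(\lambda\eta)\ \text{ for non-resonant }m .
\end{equation}
At the start, \eqref{eq:sizes} is clear. Since $\zeta=0$ on $\cE$, we find from \eqref{eq:v} that
\begin{gather*}
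E_0=-[P,\zeta]\bv+\sum_j\overline{b_j^\circ}\,u_{e_j}^\circ=O(\lambda\mu^3\beta^4),\qquad
E_{e_j}=P_Vu_{e_j}^\circ=O(\nu^2\mu^2\beta^2),\\
E_{-e_j}=\overline{b_j^\circ}\,\bv=O(\lambda\mu^2\beta^2),
\end{gather*}
and the other $E_m$ are $O(\lambda\mu^3\beta^4)$. So \eqref{eq:errors} holds with $\eta=\Lambda\beta^2$, and $E_m=0$ for $|m|>2$.

\emph{Step 4. Reducing the error.} Assume (i)--(iii), \eqref{eq:sizes}, and \eqref{eq:errors} with some $\eta\le\Lambda\beta^2$. Assume also that $E_m=0$ for $|m|>L+1$. We construct corrections $\dot u_m$ and $b_j'+b_j''$, to be added to $u_m$ and $b_j$, after which \eqref{eq:errors} holds with $\eta/\mu$.

For non-resonant $m$ we use Lemma~\ref{lem:phases} and put
\[
\dot u_m=-E_m/p(m)=O(\eta/\lambda).
\]
The error $E_{e_j}$ is transported along $\cT_j$ and absorbed at its end. Let
\[
b_j'=-B_j^+\Bigl(\int E_{e_j}\ds\Bigr)=O(\mu\eta),\qquad
\dot u_{e_j}=-\frac1{2i|\xi_j|}\partial_s^{-1}\bigl(E_{e_j}+b_j'\bv\bigr)=O(\mu^2\eta/\lambda).
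\]
By \eqref{eq:B}, $\dot u_{e_j}$ is supported in $\cT_j$, and by construction
\begin{equation}\label{eq:cancel1}
E_{e_j}+2i\xi_j\cdot\nabla\dot u_{e_j}+b_j'\bv=0 .
\end{equation}
For $m=0$ we solve $P_Vz=E_0$, $z(0)=0$, in $\Omega$. Lemma~\ref{lem:reg} gives
\[
\dot u_0:=-(1-\zeta)z=O(\nu^d\beta\eta),\qquad
F:=E_0+P_V\dot u_0=\zeta E_0+[P,\zeta]z=O(\nu^{d+1}\beta\eta).
\]
The function $F=(F_1,\dots,F_N)$ is supported in $\Sigma$. For $j=(X,l)$ we define $b_j''$ by
\[
\overline{b_j''}=-\beta^{-2}\pi_XF_l=O(\nu^{d+1}\eta/\beta).
\]
By \eqref{eq:carrier}, $u_{e_j}^\circ=\beta^2\be_l$ on the cell of $X$. Hence
\begin{equation}\label{eq:cancel0}
E_0+P_V\dot u_0+\sum_j\overline{b_j''}\,u_{e_j}^\circ=0 .
\end{equation}
The corrected functions satisfy (i)--(iii). They satisfy \eqref{eq:sizes} as well, because $\eta\le\Lambda\beta^2$.

We now list all the terms of the new errors that remain after the cancellations $E_m+p(m)\dot u_m=0$, \eqref{eq:cancel1} and \eqref{eq:cancel0}. The linear terms are
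\[
(2i\xi(m)\cdot\nabla+P_V)\dot u_m=O(\nu\eta)\ \text{ for non-resonant }m,\qquad
P_V\dot u_{e_j}=O(\nu^2\mu^2\eta/\lambda).
\]
They are $O(\lambda\eta/\mu)$ and $O(\eta/\mu)$, as required. The change of a product $b_ju_m$ is $b_j^{\rm new}\dot u_m+(b_j'+b_j'')u_m$, and similarly for $\bar b_ju_m$. The following products, and those with a conjugated first factor, are $O(\beta\eta/\mu)$. They are thus acceptable in every harmonic:
\begin{align*}
b_j^{\rm new}\dot u_m&=O(\Lambda^2\beta\cdot\mu^2\eta/\lambda)&&\text{for all }m,\\
b_j'u_m&=O(\mu\eta\cdot\mu^2\beta^2)&&\text{for }m\ne0,\\
b_j'(u_0-\bv)&=O(\mu\eta\cdot\Lambda^2\beta^3)&&\text{since }u_0^\circ=\bv\text{ on }\cE,\\
b_j''u_0&=O(\nu^{d+1}\eta\beta^{-1}\cdot\Lambda^2\beta^3)&&\text{since }\bv=O(\beta^4)\text{ on }\Sigma,\\
b_j''(u_m-u_m^\circ)&=O(\nu^{d+1}\eta\beta^{-1}\cdot\beta^2/\Lambda)&&\text{for }m\ne0 .
\end{align*}
The products $b_j'\bv$ and $\overline{b_j''}u_{e_j}^\circ$ have been used in \eqref{eq:cancel1} and \eqref{eq:cancel0}. We are left with
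\[
\overline{b_j'}\,\bv=O(\mu^2\eta),\qquad b_j''u_{e_{j'}}^\circ=O(\Lambda\beta\eta),\qquad
\overline{b_j''}\,u_{e_{j'}}^\circ=O(\Lambda\beta\eta)\ \ (j'\ne j).
\]
These belong to the harmonics $-e_j$, $e_j+e_{j'}$ and $e_{j'}-e_j$, which are non-resonant, and they are $O(\lambda\eta/\mu)$. This proves \eqref{eq:errors} with $\eta/\mu$. The largest $|m|$ with $E_m\ne0$ is at most one more than before.

\emph{Step 5. Conclusion.} We perform Step 4 exactly $L$ times. As $\lambda\Lambda\beta^2\le1$, the result is
\[
P_{V+W}(a\tilde\bv)=O_{\mu'}\bigl(a(\mu')^{-2M-d-2}\bigr),\qquad W=O_{\lambda^2}(\Lambda^2\beta).
\]
By \eqref{eq:crude} and \eqref{eq:sizes}, $a\tilde\bv=O_{\mu'}(\mu^d)$ on $Q$, and $a\tilde\bv=\bu_V$ for $t\le\tau$. We may thus apply Lemma~\ref{lem:smooth} with $\mu'$, and we set $V'=V+W^\flat$. For large $\mu$ we have $\norm{W}_\infty\le\beta^{1/2}=\mu^{-M/8}$, which gives \eqref{eq:increment}.

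Let $a'=a\beta^2/\mu$. Then $a(\mu')^{-M}\le a'\le1$, so that $a'\ge(\mu')^{-2M}$ and
\[
|\bu_{V'}-a\tilde\bv|\lesssim a'(\mu')^{-M-2}\quad\text{on }Q .
\]
By (ii) and (iii), $\tilde\bv$ vanishes on $Z(r')$. This proves condition a) of Definition~\ref{def:shield} with $M+1$, and hence with $M$. On $Z(6r')$ we have $u_0=0$, and \eqref{eq:sizes} gives
\[
\Bigl|\bu_{V'}-a\beta^2\sum_j\mathbf a_je^{i\phi_j}\Bigr|\lesssim a\beta^2/\mu,\qquad\text{where }\mathbf a_j=\beta^{-2}u_{e_j}^\circ .
\]
The set $Z(6r')$ does not meet $\cE$. By \eqref{eq:carrier}, $\mathbf a_j=O_1(1)$ on this set, and b) follows. On the cell of $X$ we have $\mathbf a_{(X,l)}=\be_l$, and therefore $\sum_j|\langle\mathbf a_j,w\rangle|^2\ge1$ for $|w|=1$. By Lemmas~\ref{lem:tubes} and~\ref{lem:phases}, the integral in c) is at least
\[
a^2\beta^4\Bigl(\frac{r'}{80}-C(\log\mu)^C\mu^{-1}\Bigr)\ge(a')^2 .
\]
We have used only finitely many lower bounds on $\mu$, and they depend only on $\Omega$, $K$ and $M$.
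\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first replace $K$ by $\{\delta\le\rho\}$ with a small $\rho>0$, and then normalise as in Section~\ref{sec:prelim}. Up to a translation in time, it suffices to find solutions that vanish on $I\times K$.

Let $M_0=8q(k+1)$. For small $\tau$, Proposition~\ref{prop:first} provides $n=\lfloor c_1/\tau\rfloor$ and a $(\mu_0,M_0,\frac1{10})$-shield $V_0$, where $\mu_0=e^{1/(2400M_0\tau)}\ge\mu_*(M_0)$. Put $\mu_{l+1}=\mu_l^q$. Let $M_{l+1}=M_l+1$ if $\mu_{l+1}\ge\mu_*(M_l+1)$, and $M_{l+1}=M_l$ otherwise. Then $\mu_l\ge\mu_*(M_l)$ for all $l$, and $M_l\to\infty$.

Proposition~\ref{prop:step} gives successively $(\mu_l,M_l,20^{-l}/10)$-shields $V_l$. Its hypothesis on the derivatives holds at each step, because by \eqref{eq:increment}
\[
|\partial^\gamma V_l|\le\Gamma_\gamma\mu_l^{|\gamma|}\Bigl(\mu_0^{-M_0}+\sum_{l'<l}\mu_{l'}^{-M_{l'}/8}\Bigr)\le\Gamma_\gamma\mu_l^{|\gamma|}.
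\]
Furthermore $|\partial^\gamma(V_{l+1}-V_l)|\le\Gamma_\gamma\mu_l^{q|\gamma|-M_l/8}$. Since $M_l\to\infty$, the sequence $(V_l)$ converges with all its derivatives to some $V\in\cV$. By the choice of $M_0$ we have $\norm{V}_{C^k}\le C/\mu_0\le e^{-c/\tau}$.

By \eqref{eq:energy}, $\bu_{V_l}\to\bu_V$ in $C([0,5\tau];L^2)$. As $|\bu_{V_l}|\le\mu_l^{-M_l}$ on $I\times K$, all the components of $\bu_V$ vanish on this set. They belong to $C^\infty([0,5\tau];\DOM)$ by Lemma~\ref{lem:reg}. Condition c) for $V_0$ shows that the components of $\bu_{V_0}(0)=\bu_V(0)$ are linearly independent. By unitarity, so are those of $\bu_V(2\tau)$. Their number is $N\ge n^d/d!\ge c\tau^{-d}$.
\end{proof}

\section{Applications to the minimal time of observability}\label{sec:applications}

In this section $\Omega$ is a flat torus or a connected bounded open set with smooth boundary. GCC means that there is a length $\ell$ such that every generalised geodesic of length $\ell$ meets $\omega$. As in \cite{BLR}, it includes the assumption that $\partial\Omega$ has no contact of infinite order with its tangents.

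\medskip
\noindent\underline{Interior observation.} We use two known consequences of GCC for the free equation. The first one is Miller's estimate \cite{Miller04} of the cost of fast controls:
\begin{equation}\label{eq:cost}
\norm{z_0}\le e^{C_0/\tau}\norm{e^{it\Delta}z_0}_{L^2((0,\tau)\times\omega)}\qquad(0<\tau\le1).
\end{equation}
The second one is the Hautus test for the wave equation, see \cite{BZ,Miller05}. There are $m_\omega,M_\omega\ge1$ such that
\begin{equation}\label{eq:hautus}
\norm{f}^2\le m_\omega^2\norm{f}_{L^2(\omega)}^2+\frac{M_\omega^2}{|\xi|}\norm{(\xi+\Delta)f}^2\qquad(f\in\DOM,\ \xi\in\RR,\ |\xi|\ge1).
\end{equation}
They imply, by standard arguments, that neither bound in \eqref{eq:intro-main} can be improved.

\begin{proposition}\label{prop:upper}
Suppose that $\omega$ satisfies GCC. There is $C>0$ such that the following holds for all $0<\tau\le1$ and all real $V\in L^\infty((0,\tau)\times\Omega)$.
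\begin{enumerate}
\item[a)] If $\norm{V}_\infty\le e^{-C/\tau}$, then \eqref{eq:schro} is exactly observable in time $\tau$.
\item[b)] $\dim\cN_\tau(V)\le C(\tau^{-1}+\norm{V}_\infty)^d$.
\item[c)] If $\cN_\tau(V)=\{0\}$, then \eqref{eq:schro} is exactly observable in time $\tau$.
\end{enumerate}
\end{proposition}

\begin{proof}
Duhamel's formula gives $\norm{z(t)-e^{it\Delta}z_0}\le\norm{V}_\infty\norm{z_0}$ for $t\le1$, and a) follows from \eqref{eq:cost}.

For the other assertions we use a Fourier transform in time, as in \cite{BZ,Miller05,HHO}. Let $\varphi(t)=\sin(\pi t/\tau)$ on $[0,\tau]$ and $\varphi=0$ elsewhere. Put $h=\varphi z$ and $F=Ph=i\varphi'z-\varphi Vz$. Then $\widehat h(\xi)=\int e^{it\xi}h(t)\dt$ belongs to $\DOM$, and $(\xi+\Delta)\widehat h(\xi)=\widehat F(\xi)$. Let $R=2M_\omega(\pi/\tau+\norm{V}_\infty)$, and let $\Pi$ be the spectral projection of $-\Delta$ for $[0,2R^2]$. We use the spectral theorem for $|\xi|\le R^2$ and \eqref{eq:hautus} for $|\xi|>R^2$. In both cases
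\[
\norm{(1-\Pi)\widehat h(\xi)}^2\le m_\omega^2\norm{\widehat h(\xi)}_{L^2(\omega)}^2+M_\omega^2R^{-2}\norm{\widehat F(\xi)}^2 .
\]
By unitarity, $\int\norm{h}^2\dt=\frac\tau2\norm{z_0}^2$ and $M_\omega^2R^{-2}\int\norm{F}^2\dt\le\frac\tau8\norm{z_0}^2$. Plancherel's theorem now yields
\begin{equation}\label{eq:weak}
\frac{3\tau}8\norm{z_0}^2\le m_\omega^2\int_0^\tau\norm{z(t)}_{L^2(\omega)}^2\dt+\int_0^\tau\norm{\Pi z(t)}^2\dt .
\end{equation}
Orthonormal initial values give orthonormal solutions at every time. The sum of the last integral over any orthonormal family is therefore at most $\tau\operatorname{rank}\Pi$, and $\operatorname{rank}\Pi\le CR^d$ by Weyl's law. Taking the family in $\cN_\tau(V)$ proves b). We also see that $z_0\mapsto\Pi z$ is a Hilbert--Schmidt operator into $L^2((0,\tau)\times\Omega)$. If observability fails, there are unit vectors whose outputs tend to zero. By \eqref{eq:weak} and compactness, a subsequence converges to a unit vector of $\cN_\tau(V)$. This proves c).
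\end{proof}

\begin{theorem}\label{thm:time}
Let $d\ge2$. Suppose that $\omega$ satisfies GCC and is contained in a compact set $K\subset\Omega$ with the tangent segment property. For every integer $k\ge0$ there are $c,C>0$ such that the following holds.
\begin{enumerate}
\item[a)] For every sufficiently small $\tau$ there is a real $V\in C_c^\infty(\RR\times\Omega)$ with
\[
\norm{V}_{C^k}\le e^{-c/\tau},\qquad c\tau^{-d}\le\dim\cN_\tau(V)\le C\tau^{-d},
\]
for which \eqref{eq:schro} is exactly observable in time $\tau'$ if and only if $\tau'>\tau$.
\item[b)] The estimate \eqref{eq:law} holds for all sufficiently small $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the potential of Theorem~\ref{thm:main}, with $2k$ in place of $k$. We keep it for $t\le\tau$, and for $t>\tau$ we replace it by the Borel series
\[
\sum_{j\ge0}\psi\bigl(R_j(t-\tau)\bigr)\frac{(t-\tau)^j}{j!}\,\partial_t^jV(\tau,x),
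\]
where the cut-off $\psi$ is now chosen of Gevrey class $2$. We take $R_j=1$ for $j\le k$ and let $R_j\to\infty$ fast enough. The new potential is real, smooth and compactly supported. Its $C^k$-norm is at most $e^{-c/\tau}$ with a smaller $c$, and $\cN_\tau(V)$ is unchanged. Theorem~\ref{thm:main} and Proposition~\ref{prop:upper} give the bounds on its dimension. In particular observability fails for $\tau'\le\tau$.

For $t>\tau$ the series is locally finite, so that $V$ is locally of Gevrey class $2$ on $(\tau,\infty)$ with values in $L^\infty(\Omega)$. By \cite[Theorem 1.5]{FLL-Gevrey}, an $L^2$-solution with such a potential that vanishes on $(\tau,\tau')\times\omega$ vanishes on $(\tau,\tau')\times\Omega$. Hence $\cN_{\tau'}(V)=\{0\}$ for $\tau'>\tau$, and Proposition~\ref{prop:upper} c) completes the proof of a).

For b), apply a) with $\tau=c/\log(1/\varepsilon)$ and Proposition~\ref{prop:upper} a) with $\tau=C/\log(1/\varepsilon)$.
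\end{proof}

\begin{remark}\label{rem:examples}
(1) The two hypotheses on $\omega$ are compatible. In planar domains with non-trapping boundary, finite unions of discs with disjoint closures in $\Omega$ that satisfy GCC are constructed in \cite[Theorem 1.5]{FLL-GCC}.

Examples also exist on every flat torus of dimension $d\ge2$. Let $\ell$ be a third of the shortest period, and consider the Voronoi cells of a generic and sufficiently dense finite set. A segment of length $\ell$ that avoids the interiors of all cells would be contained in the bisectors of $d+1$ disjoint pairs of points. Generically such bisectors have no common point. So every segment of length $\ell$ meets the interior of a cell. By compactness this remains true if the cells are slightly shrunk, and they then form a family of disjoint compact convex sets.

(2) Consider the controlled equation $P_V\tilde z=1_\omega u$. If $z$ is invisible, $\langle\tilde z(t),z(t)\rangle$ is constant on $[0,\tau]$. For the potential of Theorem~\ref{thm:time} there are thus at least $c\tau^{-d}$ independent quantities on which no control has any effect up to time $\tau$. By duality, the equation is exactly controllable in every larger time.
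\end{remark}

\medskip
\noindent\underline{Boundary observation.} We finally return to the problem of \cite[Section 5]{HHO}. There the observability inequality reads
\begin{equation}\label{eq:boundary}
\int_0^\tau\int_{\Gamma_0}\Bigl|\frac{\partial z}{\partial\nu}\Bigr|^2\,\mathrm d\sigma\dt\ge\kappa_\tau\norm{z_0}_{H_0^1(\Omega)}^2\qquad\bigl(z_0\in H^2(\Omega)\cap H_0^1(\Omega)\bigr),
\end{equation}
where $\Gamma_0$ is an open part of $\partial\Omega$. GCC now means that every generalised geodesic of some fixed length meets $\Gamma_0$ at a non-diffractive point.

\begin{corollary}\label{cor:boundary}
Let $\Omega=\Omega_1\setminus K$, where $\Omega_1\subset\RR^d$, $d\ge2$, is a smooth bounded domain and $K\subset\Omega_1$ is a finite union of disjoint closed balls. Suppose that $\Gamma_0=\partial K$ satisfies GCC, and let $k\ge1$. Then the minimal time $\tau_*(V)$ for \eqref{eq:boundary} satisfies \eqref{eq:law} for small $\varepsilon$, the supremum being taken over real $V\in C^\infty(\RR\times\overline\Omega)$.
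\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} in $\Omega_1$. The solutions vanish near $K$ for $0\le t\le\tau$. Their restrictions to $\Omega$ are therefore non-zero solutions with values in $H^2\cap H_0^1$ whose normal derivative vanishes on $\Gamma_0$. This gives the lower bound.

For $V=0$ and $\tau\le1$, inequality \eqref{eq:boundary} holds with $\kappa_\tau=e^{-C_0/\tau}$, by \cite{BLR} and the transmutation theorem of \cite{Miller05}. Multiplication by $V(t)$ has norm at most $C\norm{V}_{C^1}$ on $H_0^1(\Omega)$, and the normal derivative is an admissible observation for the free group on this space \cite[Chapter 7]{TW}. For $\norm{V}_{C^1}\le1$, Duhamel's formula thus gives
\[
\Bigl\|\frac{\partial}{\partial\nu}\bigl(z-e^{it\Delta}z_0\bigr)\Bigr\|_{L^2((0,\tau)\times\Gamma_0)}\le C\norm{V}_{C^1}\norm{z_0}_{H_0^1(\Omega)} .
\]
Hence \eqref{eq:boundary} persists when $\norm{V}_{C^1}\le e^{-C/\tau}$ with $C$ large, which is the upper bound.
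\end{proof}

Planar domains as in the corollary are described in \cite[Remark 1.12]{FLL-GCC}. In such a domain the free system is observable in every positive time, and all sufficiently small potentials satisfy the averaged Hautus test on every interval $[0,\tau]$ with the same constants, by \cite[Section 5]{HHO}. The corollary shows that a waiting time is nevertheless unavoidable. We do not know whether the product of $\log(1/\varepsilon)$ with the supremum in \eqref{eq:law} has a limit as $\varepsilon\to0$.

\end{document}
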